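# CORNERS OF A LIPSCHITZ EXTREMAL WITH QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Zeidan extended the Jacobi sufficient conditions from $C^1$ to Lipschitz candidates. We ask how irregular a candidate such a theory can reach when the Lagrangian is $C^2$ in all variables. We prove that the corners of a Lipschitz strong local minimum in $\mathbb R^n$ that satisfies the strengthened Legendre condition and has quadratic growth in $L^2$ accumulate to order at most $n$. They are therefore countable, and for $n=1$ they are finite in number. Accumulation of order $r$ requires at least $r+2$ limit velocities. Polynomial examples show that this count is exact for every $r$ and that the order $n-1$ occurs. For $C^{1,1}$ Lagrangians every point can be a corner.

## 1. Introduction

Let $L:\mathbb R\times\mathbb R^n\times\mathbb R^n\to\mathbb R$, and consider the problem

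$$(P)\qquad \text{minimize } J(x)=\int_a^b L(t,x(t),\dot x(t))\,dt$$

among the absolutely continuous functions with prescribed end values (*feasible arcs*). Let $\tilde x$ be a Lipschitz feasible arc and $\tilde u=\dot{\tilde x}$. A tilde on $L$ or its derivatives indicates evaluation along this arc. We say that $\tilde x$ is a strong local minimum with *quadratic growth* if, for some $c,\varepsilon>0$,

$$(G)\qquad J(x)\ge J(\tilde x)+c\int_a^b|x-\tilde x|^2dt\quad\text{for all feasible $x$ with }\|x-\tilde x\|_\infty<\varepsilon .$$

A vector $v$ is a *limit velocity* at $t$ if the set $\{s:|s-t|+|\tilde u(s)-v|<\alpha\}$ has positive measure for every $\alpha>0$. A *corner* is a time with more than one limit velocity. Let $\Sigma=\Sigma^0$ be the set of corners, and let $\Sigma^{r+1}$ be the set of accumulation points of $\Sigma^r$. The corners *accumulate to order $r$* if $\Sigma^r\neq\emptyset$.

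Two lines of earlier work bear on the size of $\Sigma$.

### 1.1. Sufficient conditions for nonsmooth candidates

Write $(E)$ for the Euler equation in integrated form and $(J)'$ for the absence of conjugate points in $(a,b]$. The strengthened Legendre and Weierstrass conditions are

$$(L)'\qquad \tilde L_{uu}(t)\ge\delta I\ \text{ a.e., for some }\delta>0,$$

$$(W)'\qquad E(t,x,v,u):=L(t,x,u)-L(t,x,v)-L_u(t,x,v)\cdot(u-v)\ge0 .$$

The latter is required for all $u$ and all $(x,v)$ within a fixed distance of $(\tilde x(t),\tilde u(t))$.

THEOREM 1 (Zeidan [14, Theorem 3]). *Let $L$ be measurable in $t$, and $C^2$ in $(x,u)$ near the arc uniformly in $t$, in the sense of Hypothesis $(H_2)$ of [14]. Then $(E)$, $(L)'$, $(J)'$ and $(W)'$ imply that $\tilde x$ is a strict strong local minimum.*

These hypotheses persist when $c|x-\tilde x(t)|^2$ is subtracted from $L$ with $c$ small, so they imply $(G)$. The same is true of any sufficient condition that survives this perturbation.

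The example in [14] is scalar and has infinitely many corners, but its Lagrangian is discontinuous in $t$. For $L\in C^2$, a classical argument shows that Theorem 1 admits no corners at all. Indeed, let $v_1\ne v_2$ be limit velocities at $t$. By $(E)$, $L_u$ takes the same value at both, so $(W)'$ forces $E(t,\tilde x(t),v_1,v_2)=0$. Thus $v_1$ locally minimizes $E(t,\tilde x(t),\cdot,v_2)$. This gives $L_{uu}(t,\tilde x(t),v_1)(v_2-v_1)=0$, contrary to $(L)'$.

Second order conditions that do admit corners with smooth data are given by Osmolovskii [10], Osmolovskii and Maurer [11], Agrachev, Stefani and Zezza [3], and most recently Agrachev and Motta [2]. These criteria assume that the number of corners is finite.

### 1.2. Regularity of optimal arcs

Fuller [7] showed that the switching times of an optimal control may accumulate; see also [15]. Optimality alone imposes no restriction, since by a theorem of Sussmann [13] every bounded measurable control is time-optimal for some smooth system. For merely continuous Lagrangians, singular minimizers occur even under strict convexity [9].

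Positive results place restrictions on the data. Boarotto and Sigalotti [5] bound the order of accumulation by $(n-1)^2$ for *generic* $C^\infty$ single-input systems, and [4] treats generic systems with an even number of controls. In [2], accumulation is excluded for a class of scalar autonomous double-well Lagrangians.

Our aim is to find which corner sets are compatible with $(L)'$ and $(G)$ for an *arbitrary* $C^2$ Lagrangian. The answer limits every extension of Theorem 1 to smooth data that retains these two properties. It also shows that minima with these properties go beyond the finite-corner theories exactly when $n\ge2$.

The method is to vary the time spent at each limit velocity. Such variations were used by Agrachev and Gamkrelidze [1] to bound numbers of switchings, and our (3.4) is a condition of Goh type [8]. The idea that each order of accumulation yields a new relation among Poisson brackets comes from [5], where genericity limits the number of relations. Here quadratic growth, tested against a dilation of the arc, takes the place of genericity. The resulting induction resembles dimension reduction in geometric measure theory.

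## 2. Statement of the main results

THEOREM 2. *Let $L$ be $C^2$ in $(t,x,u)$, and let the Lipschitz feasible arc $\tilde x$ satisfy $(L)'$ and $(G)$. Then $\Sigma$ is closed, $\tilde x$ is $C^1$ off $\Sigma$, and:*

(a) *$\Sigma^{n+1}=\emptyset$; in particular, $\Sigma$ is countable;*

(b) *at a point of $\Sigma^r$ the number of limit velocities is finite and at least $r+2$;*

(c) *if $n=1$, then $\Sigma$ is finite.*

THEOREM 3. *For every $r\ge0$ there are a problem $(P)$ with $n=r+1$ and $L$ a polynomial, and a Lipschitz feasible arc $\tilde x$, such that $(L)'$ holds, $(G)$ holds with $\varepsilon=\infty$, $\tilde u$ takes only $r+2$ values, and $\Sigma^r\ne\emptyset$.*

REMARKS. Theorem 3 shows that (b) is exact for every $r$ and that (c) fails for every $n\ge2$. For $n\ge 2$ the largest order of accumulation is thus $n-1$ or $n$. We do not decide between these two values.

The class $C^2$ cannot be replaced by $C^{1,1}$. Let $n=1$ and let $\tilde x$ be any function on $\mathbb R$ with slopes $\pm1$ a.e. Let $D$ be the regularized distance to its graph [12, Ch. VI, §2]. It is comparable to the distance and smooth off the graph, with $|\nabla D|\le C$ and $|\nabla^2D|\le C/D$. Then

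$$L=(u^2-1)^2+D(t,x)^2$$

has a locally Lipschitz gradient and satisfies $(L)'$ and $(G)$. If both slopes occur with positive measure in every interval, then $\Sigma=[a,b]$.

Theorem 2 is proved in Section 3, using a lemma established in Section 4. Theorem 3 is proved in Section 5.

## 3. Proof of Theorem 2

### 3.1. Phases

Write $z=(t,x)$ and $z(t)=(t,\tilde x(t))$. The Euler, du Bois-Reymond and Weierstrass necessary conditions [6, Ch. 2] provide a Lipschitz function $P=(p_0,p)$ with

$$p=\tilde L_u,\qquad p_0=\tilde L-p\cdot\tilde u,\qquad \dot P=\tilde L_z\quad\text{a.e.},$$

and $p_0(t)+p(t)\cdot u\le L(z(t),u)$ for all $t$ and $u$. Put $\lambda=(z,P)$.

Fix $t_*\in[a,b]$. Each limit velocity $v$ at $t_*$ solves $L_u(z(t_*),v)=p(t_*)$, with $L_{uu}\ge\delta I$ there. These velocities therefore form a compact discrete set, say of $N$ elements. The implicit function theorem continues them to $C^1$ solutions $u_1(\lambda),\dots,u_N(\lambda)$ of $L_u(z,u)=p$.

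Choose a small compact interval $\Delta\ne[a,b]$ that is a neighborhood of $t_*$ in $[a,b]$. On $\Delta$ we have $\tilde u(t)=u_{i(t)}(\lambda(t))$ a.e. for a measurable index $i(t)$, and $|u_j-u_k|\ge d_0>0$ for $j\ne k$. All times considered below are interior to $\Delta$ relative to $[a,b]$.

We call the indices *phases*. A phase $j$ is *used* in an interval if $i(t)=j$ on a subset of positive measure. It is *active* at $t$ if it is used in every neighborhood of $t$. The limit velocities correspond to the active phases. Each phase is active on a closed set, so $\Sigma$ is closed and $\tilde x$ is $C^1$ elsewhere.

Define

$$K_j=p_0+p\cdot u_j-L(z,u_j),\qquad X_j=\big((1,u_j),\,L_z(z,u_j)\big),$$

and let $\omega((\eta,\xi),(\eta',\xi'))=\eta\cdot\xi'-\xi\cdot\eta'$ be the symplectic form of $\mathbb R^{2n+2}$. Then $dK_j=\omega(X_j,\cdot)$, so $K_j$ is $C^2$. Set

$$\Omega_{jk}=\omega(X_j,X_k),\qquad T_{ijk}=d\Omega_{jk}(X_i)=D^2K_j(X_i,X_k)-D^2K_k(X_i,X_j).$$

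Both are antisymmetric in $j,k$. We regard them as multilinear forms on $\mathbb R^N$, with basis $(e_j)$, and evaluate them along $\lambda(t)$. Almost everywhere,

$$\dot\lambda=X_{i(t)},\qquad \dot K_j=\Omega_{j\,i(t)},\qquad \dot\Omega_{jk}=T_{i(t)jk}.\tag{3.1}$$

Moreover,

$$K_j(t)\le0,\quad\text{with equality if $j$ is active at $t$}.\tag{3.2}$$

In this section and the next, $C$ denotes constants depending only on $L,\tilde x,c$ and $\Delta$.

LEMMA 1. *Let $g:[s,s']\to\mathbb R^N$ be Lipschitz, with $\dot g(t)$ a multiple of $e_{i(t)}$ a.e. At each end point, suppose that $g$ is supported on a set of active phases on which $\Omega$ vanishes. At $s'$ we also allow the alternative that $s'$ is an isolated corner and $g(s')$ is nonnegative and supported on its two phases. Then*

$$c\int_s^{s'}\Big|\sum_jg_j(u_j-\tilde u)\Big|^2dt\le\int_s^{s'}\big[\Omega(g,\dot g)+T(g,g,e_{i(t)})\big]dt+C\Big(\int_s^{s'}\sum_{j\ne i(t)}|g_j|\,dt\Big)^2 .$$

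In particular, let $j$ be active at $s$ and $s'$, and let $\mu$ be the time spent in other phases between them. The choice $g=e_j$ gives

$$cd_0^2\,\mu\le\int_s^{s'}T_{jj\,i(t)}\,dt+C\mu^2.\tag{3.3}$$

### 3.2. Fuller points

A *Fuller point* is a time at which corners accumulate from a specified side. Reversal of time changes the sign of $\Omega$ and preserves $T$. We may therefore write the arguments for accumulation from the right, at time $0$.

Let $S$ be the set of phases used in every interval $(0,h)$. It has at least two elements, and no other phase is active at small positive times. Below, the meaning of "small" and the terms $o(\cdot)$ may depend on the Fuller point. The constants do not.

We first show that

$$\Omega_{jk}(0)=0\qquad(j,k\in S).\tag{3.4}$$

For $j\ne k$, choose four successive subintervals of $(0,h)$ in which $j,k,j,k$ are respectively used. On them let $g$ run around the square with vertices $0,e_j,e_j\pm e_k,\pm e_k$. Lemma 1 gives $0\le\pm2\Omega_{jk}(0)+O(h)$, and (3.4) follows.

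Put

$$m(t)=\int_0^te_{i(s)}ds,\qquad \nu(t)=m(t)/t,\qquad V(g)=\Big(\sum_{i\in S} g_iT_{ijk}(0)\Big)_{j,k\in S}.$$

Thus $\nu(t)$ lists the fractions of $[0,t]$ spent in the various phases. Matrices carry the Euclidean norm. By (3.1) and (3.4),

$$\Omega_{jk}(t)=V(m(t))_{jk}+o(t)\qquad(j,k\in S).\tag{3.5}$$

Let $c_0=cd_0^2/2$. Since $T_{jjj}=0$ and $T$ is continuous, (3.3) has the following consequence.

$(*)$ *Let $0\le s<s'$ be small, and let $j$ be active at both times. If another phase is used between them, then some phase $k$ used between them has $T_{jjk}(0)\ge c_0$.*

Taking $s=0$, we find for each $j\in S$ some $k\in S$ with $T_{jjk}(0)\ge c_0$. In particular,

$$|V(e_j)|\ge c_0\qquad(j\in S).\tag{3.6}$$

Integrating $\dot K_k$ with the help of (3.5) gives

$$\big|K_k(h)+\tfrac12h^2T_{jjk}(0)\big|\le C(1-\nu_j(h))h^2+o(h^2).$$

Hence, for $j\in S$,

$$|T_{jjk}(0)|\le C(1-\nu_j(h))+o(1)\quad\text{if $k$ is active at }h.\tag{3.7}$$

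Fix $\kappa_0\in(0,1/4)$ so small that $C\kappa_0<c_0$ in (3.7), and that $|V(\nu-e_j)|\le c_0/2$ for every probability vector $\nu$ with $\nu_j\ge1-\kappa_0$. Then

$$\max_j\nu_j(h)\le1-\kappa_0\quad\text{for arbitrarily small }h.\tag{3.8}$$

Otherwise, by continuity, one phase $j$ would have $\nu_j(h)>1-\kappa_0$ for all small $h$. Then (3.7) would give $T_{jjk}(0)<c_0$ for every $k\in S$, contrary to $(*)$.

### 3.3. Dilation of the arc

Fix $B\ge1$ such that $|V(\nu)|\le Bc_0$ for all probability vectors and all Fuller points. Call $\beta\in\mathbb R^S$ *terminal at $h$* in either of two cases:

- $\beta=\beta_je_j$, where $j$ is active at $h$ and $|\beta_j|\le B$;
- $h$ is an isolated corner and $\beta$ is a probability vector on its two phases.

LEMMA 2. *For each $\kappa>0$ there is $\kappa'>0$, the same for all Fuller points in $\Delta$, with the following property. If $h$ is small, $\max_j\nu_j(h)\le1-\kappa$, and $\beta$ is terminal at $h$, then $|V(\nu(h)-\beta)|\ge\kappa'$.*

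PROOF. Write $\nu=\nu(h)$ and take $g(t)=m(t)-h(\nu-\beta)$ on $[0,h]$. Since $g(0)\in\mathbb R^S$ and $g(h)=h\beta$, Lemma 1 applies. By (3.1) and (3.2),

$$\int_0^h\Omega(g,\dot g)\,dt=\int_0^h g\cdot\dot K\,dt=\big[g\cdot K\big]_0^h-\int_0^hK_{i(t)}dt=0 .$$

By (3.5),

$$T(g,g,e_{i(t)})=\Omega(g,\dot g)-h\,V(\nu-\beta)(g,\dot g)+o(h^2).$$

For $0\le s\le1$ put $\phi(s)=h^{-1}\sum_jg_j(hs)u_j(0)$, and let $\alpha=1-\sum_j\beta_j$. Then $\dot\phi(s)=u_{i(hs)}(0)$ and $\sum_jg_j(hs)=h(s-\alpha)$. After division by $h^3$, Lemma 1 yields

$$c\int_0^1|\phi-(s-\alpha)\dot\phi|^2ds\le C|V(\nu-\beta)|+o(1).\tag{3.9}$$

If the lemma fails, we can choose a sequence of Fuller points, and then $h$ and $\beta$, so that both terms on the right tend to zero. Along a subsequence $S$ is constant, the points and the vectors $\nu,\beta$ converge, and $\phi$ converges uniformly. Use the same letters for the limits.

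By (3.9), the derivatives converge in measure to $\phi(s)/(s-\alpha)$. This function is continuous off $\alpha$ and takes values in the finite set $\{u_j\}$. It is therefore constant on each side of $\alpha$.

Since $\max\nu_j\le1-\kappa$, we must have $0<\alpha<1$. The terminal vectors are then eventually of the first kind, and $\beta=(1-\alpha)e_j$ for some $j$. From $\phi(1)=(1-\alpha)u_j$, the constant on $(\alpha,1)$ is $u_j$. If $u_k$ is the constant on $(0,\alpha)$, then $\nu-\beta=\alpha e_k$. Since $V(\nu-\beta)\to0$, this contradicts (3.6). ∎

Apply the lemma with $\beta=0$ and $\kappa=\kappa_0$. When $\max\nu_j(h)>1-\kappa_0$, use (3.6) and the choice of $\kappa_0$ instead. We obtain a uniform constant $\kappa_1>0$ such that

$$|V(\nu(h))|\ge\kappa_1\quad\text{for all small }h.\tag{3.10}$$

### 3.4. Proof of (a) and (b)

We prove the following for $r\ge1$ by induction.

$(A_r)$ *There is $\vartheta_r>0$ such that, at any point approached from a given side by points of $\Sigma^{r-1}$, we have $\#S\ge r+2$ and*

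$$|V(e_{j_0})\wedge\dots\wedge V(e_{j_r})|\ge\vartheta_r\quad\text{for some }j_0,\dots,j_r\in S .$$

Let $r=1$, and suppose that $S=\{1,2\}$. By $(*)$, both $T_{112}$ and $T_{221}$ are positive near $0$. The function $F=K_1-K_2$ satisfies $\dot F=\Omega_{12}$ and $\ddot F=T_{i(t)12}$. Thus $F\ge0$ and $\ddot F>0$ in phase 1, while $F\le0$ and $\ddot F<0$ in phase 2. It follows that $F^2$ is convex. It vanishes at $0$ and at the corners, so $F\equiv0$ near $0$. This contradicts $\ddot F\ne0$, and therefore $\#S\ge3$.

Next take a small $h$ as in (3.8) and a phase $j$ active at $h$. The orthogonal projection of $V(\nu(h))$ on the line through $V(e_j)$ is $\beta_jV(e_j)$ with $|\beta_j|\le B$. Lemma 2 and (3.6) give

$$|V(\nu(h))\wedge V(e_j)|\ge\kappa'c_0 .$$

Since $\nu(h)$ is a probability vector, it can be replaced here by some $e_k$. This proves $(A_1)$.

Now let $r\ge2$, and let $h_l\downarrow0$ with $h_l\in\Sigma^{r-1}$. Assertion $(A_{r-1})$ applies on one side of each $h_l$. Along a subsequence, the corresponding phase set $S'\subset S$ and the indices $j_0,\dots,j_{r-1}$ are constant, and $\nu(h_l)\to\nu$. By continuity of $T$, the $S'\times S'$ blocks of $V(e_{j_0}),\dots,V(e_{j_{r-1}})$ have an exterior product of norm at least $\vartheta_{r-1}$.

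By (3.4) at $h_l$ and (3.5), the $S'\times S'$ block of $V(\nu)$ is zero. On the other hand, $|V(\nu)|\ge\kappa_1$ by (3.10). Hence $S'\ne S$, so that $\#S\ge r+2$, and

$$|V(e_{j_0})\wedge\dots\wedge V(e_{j_{r-1}})\wedge V(\nu)|\ge\kappa_1\vartheta_{r-1}.$$

Replacing $\nu$ by a suitable $e_{j_r}$ proves $(A_r)$.

Suppose that $t_*\in\Sigma^r$ with $r\ge1$. Then $(A_r)$ gives (b). Each $V(e_j)$ is the image of $X_j$ under the same linear map $(d\Omega_{kl})_{k,l\in S}$. So the vectors $X_j$, $j\in S$, span a space of dimension at least $r+1$. By (3.4) this space is isotropic in $\mathbb R^{2n+2}$, and therefore $r\le n$. Finally, $\Sigma$ is countable because it is the union of the discrete sets $\Sigma^r\setminus\Sigma^{r+1}$. This proves (a).

### 3.5. Proof of (c)

Let $n=1$, and suppose that $0$ is a Fuller point. By (a), all small positive corners are isolated. Write $u_j$ for $u_j(0)$, and put $\bar u(t)=\sum_j\nu_j(t)u_j$.

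The isotropic span of the $X_j(0)$, $j\in S$, projects onto the $z$-plane, hence isomorphically. So $V(g)$ depends only on $\sum g_j$ and $\sum g_ju_j$. There is thus a matrix $M$ such that

$$V(g)=\Big(\sum g_ju_j\Big)M\quad\text{whenever }\sum g_j=0.\tag{3.11}$$

Call $t>0$ a *turning point* if $\bar u(t)$ lies in the convex hull of the $u_j$ active at $t$. These points form a relatively closed set. On an interval free of them, $u_{i(t)}-\bar u(t)$ has a fixed strict sign. Both the fastest and the slowest phase of $S$ recur, so turning points accumulate at $0$.

At a turning point, (3.11) gives a terminal $\beta$ with $V(\nu(t)-\beta)=0$. Lemma 2 therefore shows that $\max_j\nu_j(t)\to1$ as $t\to0$ through turning points.

Take a sequence of times tending to $0$ as in (3.8), and let $h$ be the first turning point after each. Then $h\to0$ and, along a subsequence, $\nu_j(h)\to1$ for a fixed $j$. Let $s<h$ be the last time with $\nu_j(s)=1-\kappa_0$. Since $\kappa_0s\le(1-\nu_j(h))h$, we have $h/s\to\infty$. There is no turning point in $[s,h)$. By symmetry we may assume that $u_{i(t)}>\bar u(t)$ there.

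By (3.7), every phase $k$ active in $[s,h]$ has $T_{jjk}(0)<c_0$. By $(*)$, no other phase is then used between two times of $[s,h]$ at which $j$ is active. Since $\nu_j>1/2$ on $[s,h]$, phase $j$ is used both in $[s,2s]$ and in $[h/2,h]$. It is therefore the only phase on $[2s,h/2]$, and there

$$t\,(u_j-\bar u(t))=D,\quad\text{a positive constant.}$$

At time $2s$ we have $1-\kappa_0\le\nu_j\le1-\kappa_0/2$. Lemma 2 with $\beta=e_j$, together with (3.11), shows that $D/s$ is bounded away from zero.

Some phase $k$ active at $h$ has $u_k\le\bar u(h)$, and we may take $k$ fixed. If $k=j$, only phase $j$ would be used on $[2s,h]$. This would give $\bar u(h)=u_j-D/h<u_j$, which is impossible. So $k\neq j$, and $\bar u(h)\to u_j$ forces $u_k<u_j$.

Letting $h\to0$ in (3.7) gives $T_{jjk}(0)=0$. Applying (3.3) to phase $k$ on $[0,h]$ gives $T_{kkj}(0)\ge cd_0^2$. On $[2s,h/2]$, (3.11) yields

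$$V(m(t))=tV(e_j)+\frac{D}{u_j-u_k}V(e_k-e_j).$$

Taking the $(k,j)$ entry, we obtain $\dot K_k(t)\ge c's+o(t)$ with a fixed $c'>0$. Also $|K_k(2s)|\le Cs^2$. For a large fixed $\Lambda$, we eventually have $\Lambda s<h/2$ and

$$K_k(\Lambda s)\ge\big(c'(\Lambda-2)-C-o(1)\big)s^2>0 .$$

This contradicts (3.2), and Theorem 2 is proved. ∎

## 4. Appendix

This appendix derives Lemma 1 from a second variation in which both $t$ and $x$ are varied.

Let $\eta=(\eta_0,\eta_1):[a,b]\to\mathbb R\times\mathbb R^n$ be Lipschitz and zero at both ends. Put $\theta=\dot\eta_0$ and $v=\dot\eta_1-\theta\tilde u$. For small $\epsilon$, the curve $z+\epsilon\eta$ is the graph of a feasible arc $x_\epsilon$, and

$$J(x_\epsilon)=\int_a^b(1+\epsilon\theta)\,L\Big(z+\epsilon\eta,\ \tilde u+\frac{\epsilon v}{1+\epsilon\theta}\Big)dt .$$

The quotients $\epsilon^{-1}(x_\epsilon-\tilde x)(t+\epsilon\eta_0(t))$ are bounded and tend a.e. to $\eta_1-\eta_0\tilde u$. Differentiating twice at $\epsilon=0$ and using $(G)$, we get

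$$Q(\eta):=\int_a^b\big\{D^2\tilde L[(\eta,v),(\eta,v)]+2\theta\tilde L_z\cdot\eta\big\}dt\ \ge\ 2c\int_a^b|\eta_1-\eta_0\tilde u|^2dt.\tag{4.1}$$

PROOF OF LEMMA 1. Write $i=i(t)$, $\dot g=\theta e_i$, and $A=\int_s^{s'}\sum_{j\ne i}|g_j|\,dt$.

Assume first that $g(s)=g(s')=0$. Suppose that $b\notin\Delta$; the case $a\notin\Delta$ is symmetric. Let $Y=(\eta,\xi)$ solve

$$\dot Y=DX_i\,Y+\theta X_i,\qquad Y(s)=0,$$

and write $Y=\sum_jg_jX_j+R$. Then $R(s)=0$ and

$$\dot R=DX_i\,R+\sum_jg_j(DX_i\,X_j-DX_j\,X_i).$$

The term $j=i$ vanishes, so Gronwall's inequality gives $|R|\le CA$. In particular $|Y(s')|\le CA$, and on $[s,s']$

$$\eta_1-\eta_0\tilde u=\sum_jg_j(u_j-\tilde u)+O(A).\tag{4.2}$$

Extend $\eta$ by zero on $[a,s]$ and affinely on $[s',b]$, with $\eta(b)=0$. The extension contributes $O(A^2)$ to $Q$.

On $[s,s']$ we have $\dot\eta_0=\theta$ and $v=Du_i\,Y$. Write $\xi=(\xi_0,\xi_1)$. The derivative of the identity $L_u(z,u_i)=p$ and the equation for $\xi$ read

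$$\tilde L_{uz}\eta+\tilde L_{uu}v=\xi_1,\qquad \tilde L_{zz}\eta+\tilde L_{zu}v=\dot\xi-\theta\tilde L_z .$$

The integrand of $Q$ therefore equals $\frac d{dt}(\xi\cdot\eta)-\theta\,\omega(X_i,Y)$. Since $\theta X_i=\sum_k\dot g_kX_k$, an integration by parts gives

$$Q(\eta)=\int_s^{s'}\Big[\Omega(g,\dot g)+\sum_kg_k\frac d{dt}\omega(X_k,R)\Big]dt+O(A^2).$$

Using $\omega(DX_j\,\cdot\,,\cdot)=D^2K_j$, we compute

$$\frac d{dt}\omega(X_k,R)=\big[D^2K_k(X_i,R)-D^2K_i(X_k,R)\big]+\sum_jg_jT_{kji}.$$

The bracket is zero for $k=i$ and $O(A)$ otherwise. Hence

$$Q(\eta)=\int_s^{s'}\big[\Omega(g,\dot g)+T(g,g,e_i)\big]dt+O(A^2).$$

Together with (4.1) and (4.2), this is the required inequality. Its constant does not depend on $\dot g$.

In the general case, extend $g$ by constants outside $[s,s']$. For a phase $j$ active at $s$, let $\chi_j$ be the primitive of the indicator of $\{t:i(t)=j,\ |t-s|\le\alpha\}$, normalized to increase from $0$ to $1$. Define $\chi'_j$ in the same way at $s'$. The first case applies to

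$$g^\alpha=g-g(s)+\sum_jg_j(s)\chi_je_j-\sum_jg_j(s')\chi_j'e_j$$

on $[s-\alpha,s'+\alpha]\cap\Delta$. These functions have uniformly bounded size and variation, and they equal $g$ on $[s+\alpha,s'-\alpha]$. As $\alpha\to0$, only the contributions of the two ends to $\int\Omega(g^\alpha,\dot g^\alpha)$ need attention.

If $\Omega$ vanishes on the phases concerned at an end point, the contribution of that end is $O(\alpha)$. If $s'$ is an isolated corner from phase $j$ to phase $k$, its contribution tends to $-g_j(s')g_k(s')\Omega_{kj}(s')$. By (3.2), $K_k$ has a maximum at $s'$, so its left derivative $\Omega_{kj}(s')$ is nonnegative. The contribution is thus nonpositive, and the lemma follows. ∎

## 5. Example

We now prove Theorem 3. Constants in this section may depend on $r$.

### 5.1. The arc and the Lagrangian

Give $\mathbb R^{r+2}$ the coordinates $(y_1,y_2;s_1,\dots,s_r)$. For $1\le l\le r$ let

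$$\sigma^l=(2^{-l},\dots,\tfrac14,\tfrac12,0,\dots,0)\in\mathbb R^r,$$

with $\frac12$ in place $l$. The phases are $+,-,1,\dots,r$. Each has a velocity $w_i$ and a subspace $\Pi_i\ni w_i$:

$$w_+=(1,0;0),\quad\Pi_+=\{y_2=0\};\qquad w_-=(0,-1;0),\quad\Pi_-=\{y_1=0\};$$

$$w_l=(-1,1;\sigma^l-e_l),\quad\Pi_l=\{s_k=2^{k-l-1}y_2\ \text{ for }k<l,\ \ s_l=y_1+\tfrac12y_2\}.$$

On $\Pi_k\cap\Pi_l$ with $k<l$, $y_1$ is a negative multiple of $y_2$. So these two subspaces meet in the nonnegative orthant only where $y=0$.

The $w_i$ form a basis. Let $\ell$ be the linear form equal to $1$ on each of them. It will serve as time.

We define a path $\gamma_r$ from $B_r=(0,2^{-r};\sigma^r)$ to $\frac12w_+$. The path $\gamma_0$ is the polygon $(0,1)\to(0,0)\to(\frac12,0)$. For $r\ge1$, we start at $B_r$ with the *block* $\frac12(\gamma_{r-1},1)$. It is followed by the *link*

$$(\tfrac14,0;\tfrac12e_r)\xrightarrow{\ w_+\ }(\tfrac12,0;\tfrac12e_r)\xrightarrow{\ w_r\ }(0,\tfrac12;\tfrac12\sigma^r)\xrightarrow{\ w_-\ }\tfrac12B_r .$$

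Repeat block and link at the scales $\frac12,\frac14,\dots$, converging to the origin. Finish with the segment from $0$ to $\frac12w_+$.

Parametrize $\gamma=\gamma_r$ by $t=\ell(\gamma)\in[a,\frac12]$, where $a=\ell(B_r)<0$. Then $\gamma(t/2)=\gamma(t)/2$. By induction on $r$:

- every segment with velocity $w_i$ lies in $\Pi_i$;
- $\gamma$ lies in the nonnegative orthant and satisfies $y_1+\frac12y_2\le\frac12$;
- the corners accumulate to order $r$ at $t=0$.

Choose linear coordinates $(t,x)\in\mathbb R\times\mathbb R^{r+1}$ with $t=\ell$. Write $w_i=(1,v_i)$ and $\gamma(t)=(t,\tilde x(t))$, and set

$$L(t,x,u)=\prod_i\Big(|u-v_i|^2+\operatorname{dist}\big((t,x),\Pi_i\big)^2\Big).$$

This is a polynomial, and $J(\tilde x)=0$. If $d_0=\min_{i\ne j}|v_i-v_j|$, then $\tilde L_{uu}\ge2d_0^{2r+2}I$, so $(L)'$ holds.

For an absolutely continuous $z:[a,\frac12]\to\mathbb R^{r+2}$ and a measurable phase $i(t)$, put $\eta=z-\gamma$ and $q(t)=\operatorname{dist}(z(t),\Pi_{i(t)})^2$. We shall prove

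$$\int|\eta|^2\le C\Big(|\eta(a)|^2+|\eta(\tfrac12)|^2+\int q+\int|\dot z-w_{i(t)}|^2\Big).\tag{5.1}$$

This implies $(G)$ for every feasible $x$. Indeed, take $z=(t,x(t))$, and let $v_{i(t)}$ be nearest to $\dot x(t)$. All other factors of $L$ are at least $d_0^2/4$, so the right side of (5.1) is at most $CJ(x)$.

By subtracting from $z$ a primitive of $\dot z-w_{i(t)}$, it suffices to prove (5.1) when $\dot z=w_{i(t)}$ a.e. We call such a $z$ a *phase path*.

### 5.2. Two preliminary estimates

LEMMA 3. *If $\eta(a)$, $\eta(\frac12)$ and $\int q$ tend to zero along a sequence of phase paths, then $\|\eta\|_\infty\to0$.*

PROOF. Pass to a uniform limit of the paths and to weak* limits $\nu_i$ of the indicators of the phases. The limit $z$ has the end points of $\gamma$. It satisfies $\dot z=\sum\nu_iw_i$, where $\nu$ is a probability vector and $\nu_i=0$ a.e. where $z\notin\Pi_i$. We must show that $z=\gamma$. With $\nu_*=\nu_1+\dots+\nu_r$,

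$$\dot y_1=\nu_+-\nu_*,\qquad\dot y_2=\nu_*-\nu_- .$$

We first show that $z$ stays in the nonnegative orthant. Off the axes, $\dot y=(-1,1)$. So $y$ cannot leave the quadrant $y_1<0<y_2$ and cannot enter the opposite one. In view of the end points, $y_1y_2\ge0$ throughout.

Suppose that $s_m\ge0$ throughout for all $m>l$. Whenever $z\in\Pi_m$ with $m>l$, we then have $y\ge0$, and hence $s_l\ge0$. Thus $\dot s_l\le0$ where $s_l<0$. Since $s_l$ ends at $0$, it is nonnegative. By downward induction all $s_l$ are nonnegative, and $\nu_*=0$ unless $y\ge0$. It follows that $\dot y_1\ge0$ where $y_1<0$, and $\dot y_2\le0$ where $y_2<0$. The end points now give $y\ge0$.

Next we show that, for $t<\frac12$, the point $z(t)$ determines a single phase that is followed immediately afterwards. This also applies to $\gamma$, and so it proves $z=\gamma$.

If $y_1,y_2>0$, only one $\Pi_i$ contains the point.

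If $y_1=0<y_2$, then $\nu_+=0$ nearby, and $y_1\ge0$ forces $\nu_*=0$. The phase is $-$.

If $y_2=0<y_1$ and the point is in no $\Pi_l$, the phase is $+$. If it is in $\Pi_l$, only the phases $+$ and $l$ are available nearby, and $y_2$ is nondecreasing. Were $y_2$ to stay zero, $z$ would enter an open ray of direction $w_+$ that meets only $\Pi_+$. It would remain there with $s_l>0$ and miss its end point. So the phase is $l$.

If $y=0$, let $l$ be the first index with $s_l>0$, or $l=r+1$ if there is none. The phases $m\ge l$ are unavailable nearby. Nonnegativity of $s_{l-1},\dots,s_1,y_2$ forces, in turn, $\nu_{l-1}=\dots=\nu_1=\nu_-=0$. The phase is $+$. ∎

LEMMA 4. *Suppose that on a fixed interval $[t',t'']$ the path $\gamma$ consists of two segments with velocities $w_i,w_j$, where $w_i\notin\Pi_j$ and $w_j\notin\Pi_i$. If a phase path spends time $\mu$ there in the other phases, then*

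$$\int_{t'}^{t''}|\eta|^2\le C\Big(|\eta(t')|^2+|\eta(t'')|^2+\mu^2+\int_{t'}^{t''}q\Big).$$

PROOF. Shift time so that the corner is at $0$. For $t\le0$, let $\varphi(t)$ be the time spent by $z$ in phase $j$ during $[t',t]$. With $D=|\eta(t')|+\mu$, we have

$$\eta=\varphi\,(w_j-w_i)+O(D),\qquad z\equiv(t-\varphi)w_i+O(D)\pmod{\Pi_j}.$$

Since $|t-\varphi|\ge|t|$, it follows that $t^2\dot\varphi^2\le C(q+D^2)$. Hardy's inequality

$$\int_{t'}^0\varphi^2\le4\int_{t'}^0t^2\dot\varphi^2,$$

valid because $\varphi(t')=0$, gives the estimate on $[t',0]$. The other half is symmetric. ∎

### 5.3. Proof of (5.1)

For $r=0$ this is Lemma 4. Let $r\ge1$ and assume (5.1) for $r-1$. Put

$$t_k=2^{-k}a,\qquad t_k'=2^{-k-1},\qquad A_k=[t_k,t_{k+1}]\cup[t'_{k+1},t'_k],\qquad\rho_k^2=2^k\int_{A_k}q,$$

$$D_k=|\eta(t_k)|+|\eta(t_k')|,\qquad F_k=|s_r(\eta(t_k))|+|\ell(\eta)|+|\eta(t_k')| .$$

Note that $\ell(\eta)$ is constant along a phase path.

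We claim that there is $\delta_0>0$ such that, if $D_0\le\delta_0$ and $\int q\le\delta_0^2$, then

$$F_1\le F_0+C\rho_0,\qquad D_1\le C(F_0+\rho_0),\qquad\int_{A_0}|\eta|^2\le C(D_0^2+\rho_0^2).\tag{5.2}$$

By Lemma 3 we may take $\|\eta\|_\infty$ as small as we wish. This has two consequences, which we use on finitely many fixed intervals.

(i) On a compact subinterval of $A_0$ where $\gamma$ avoids $\Pi_i$, the time spent in phase $i$ is $O(\rho_0^2)$, because $q$ is bounded below in that phase.

(ii) At a fixed $t\in A_0$ where $\gamma$ lies in only one subspace $\Pi_i$, we have $\operatorname{dist}(\eta(t),\Pi_i)=O(\rho_0)$. Indeed, by (i), on a short subinterval of $A_0$ containing $t$ the oscillation of $\eta$ is $O(\rho_0^2)$, and $q=\operatorname{dist}(\eta,\Pi_i)^2$ on at least half of it.

On $[t_1',t_0']$, $\gamma$ meets only $\Pi_+$, so $\eta$ varies by $O(\rho_0)$. On the block, $s_r=\frac12$ and $y_1+\frac12y_2\le\frac14$. Thus $\gamma$ avoids $\Pi_r$ there, and $s_r(\eta)$ varies by $O(\rho_0)$.

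On the link choose three times: its beginning $\tau_1$, the midpoint $\tau_2$ of its second segment, and the time $\tau_3$ at which $y_2=\frac38$ on its third segment. The third segment meets $\Pi_l$ only at $y_2=2^{l-r-1}$. Hence (ii) applies at $\tau_1,\tau_2,\tau_3$ and $t_1$.

On $[\tau_1,\tau_2]$, $\gamma$ meets only $\Pi_+$ and $\Pi_r$. On $[\tau_2,\tau_3]$ it meets only $\Pi_r$ and $\Pi_-$. By (i), the increments of $\eta$ on these two intervals are, up to $O(\rho_0)$, multiples of $w_+-w_r$ and of $w_--w_r$ respectively.

The plane $\Pi_r$ is spanned by $w_r$ and $\bar w=(1,0;e_r)$. Using (ii), we find numbers $\alpha,\beta$ such that, up to $O(\rho_0)$,

$$\eta(\tau_2)=\alpha\bar w+\beta w_r,\qquad\eta(\tau_1)=\alpha\bar w+\beta w_+,\qquad\eta(\tau_3)=\alpha(\bar w+w_r)+(\beta-\alpha)w_- .$$

To the same accuracy,

$$\alpha=s_r(\eta(t_0)),\qquad\beta=\ell(\eta)-\alpha\,\ell(\bar w),\qquad s_r(\eta(\tau_3))=\alpha/2 .$$

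On $[\tau_3,t_1]$, phase $+$ is used for time $O(\rho_0^2)$, and the phases $1,\dots,r$ all have $\dot y_1=-1$. By (ii), $y_1(\eta)=O(\rho_0)$ at both ends. So the time spent outside phase $-$ is $O(\rho_0)$, and $\eta$ varies by $O(\rho_0)$. This proves the first two inequalities of (5.2).

For the third, it remains to estimate $\int|\eta|^2$ on the block and on $[\tau_1,\tau_3]$. Lemma 4 applies to $[\tau_1,\tau_2]$ and to $[\tau_2,\tau_3]$. On the block, the coordinate $s_r(\eta)$ is already controlled. Drop this coordinate, dilate by $2$, shift time, and relabel phase $r$ as $+$. By (i), the relabelling adds $O(\rho_0^2)$ to the right side of (5.1) for $\gamma_{r-1}$. The induction hypothesis then gives the required bound, and (5.2) is proved.

We now iterate. Let $m\le\infty$ be the first index for which

$$D_m>2^{-m}\delta_0\quad\text{or}\quad\int q>8^{-m}\delta_0^2 .$$

For $k<m$, (5.2) applies to the path $2^kz(2^{-k}t)$. Therefore

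$$D_k\le C\Big(D_0+\sum_{j<k}\rho_j\Big)\quad(k\le m),\qquad\int_{A_k}|\eta|^2\le C2^{-k}(D_k^2+\rho_k^2)\quad(k<m).$$

Young's inequality for convolution with the sequence $2^{-k/2}$ gives

$$\sum_{k\le m}2^{-k}D_k^2\le C\Big(D_0^2+\sum_j2^{-j}\rho_j^2\Big)=C\Big(D_0^2+\int q\Big).\tag{5.3}$$

This bounds the integral of $|\eta|^2$ over $\bigcup_{k<m}A_k$.

If $m<\infty$, the interval $[t_m,t_m']$ remains. There $|\eta|\le D_m+C2^{-m}$, so the definition of $m$ gives

$$\int_{t_m}^{t'_m}|\eta|^2\le C\big(2^{-m}D_m^2+8^{-m}\big)\le C\Big(2^{-m}D_m^2+\int q\Big).$$

Together with (5.3), this proves (5.1), and with it Theorem 3. ∎
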